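# A Cutoff Theorem for Intensional Distributed Knowledge on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic logics for simplicial complexes usually fix the set of agents, whereas claims in distributed computing concern all numbers $n$ of agents and $f$ of crashes. In this paper, we extend Yang's term-modal language, with its distributed knowledge of groups described by formulas, by quantifiers, equality and common knowledge. We keep three of its restrictions: the (unary) predicates are local, only sentences can be known, and group descriptions have no parameters. We show that every sentence has a computable cutoff $N$: its validity with $n$ agents and at most $f$ dead depends only on $\min(f,N)$ and $\min(n-f,N)$. Hence validity for all finite numbers of agents is decidable, although some sentences can be satisfied only with infinitely many. The cutoff is triply exponential, and three exponentials are necessary. If any one of the three restrictions is dropped, validity for all finite numbers of agents is not recursively enumerable, even when nobody dies. We also characterize the groups that satisfy negative introspection, a question left open by Yang.

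## 1 Introduction

In a simplicial model, a vertex is a local state of an agent and a facet is a global state [7]. *Impure* models, in which a facet may lack some agents, represent crashes [6, 8]. Yang [19] designed a term-modal language for these models in which variables refer only to living agents, and axiomatized it for each fixed finite set of agents. In that language an open formula $\psi(x)$ describes a group $\psi(F)$ at each facet $F$. This leads to *intensional distributed knowledge*: $\mathsf K_\psi\alpha$ holds at $F$ when $\alpha$ holds at every facet containing $\psi(F)$.

Such a group need not know who belongs to it. Consider the following two triangles, where $p$ and $u$ are properties of local states.

```
            a (u)
          /   |   \
    c (p)   G | H   c (u)
          \   |   /
              b
```

Let the group consist of $b$ and the agents with $u$, and let $\beta$ say that nobody has $p$. At $G$ the group is $\{a,b\}$ and does not know $\beta$. Yet it considers $H$ possible, where the group also includes $c$ and does know $\beta$. So negative introspection fails. Yang left open whether any interesting description avoids this failure.

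The failure matters when we ask whether a principle holds for *every* number of agents. In the example, negative introspection can fail only because there is an additional $u$-agent at $H$. A sentence about knowledge can therefore force a group to grow without mentioning any number, and it can do so again and again. Some sentences thus need infinitely many agents, and others need an enormous finite number. In a pure complex there is a further difficulty: every agent who joins one group has to be taken from another.

In this paper, we show that this growth can be analysed completely. Our language has quantifiers and equality over living agents, intensional distributed knowledge, and common knowledge. It inherits three restrictions from [19]:

- **(R1)** The predicates, all unary, are *local*: they are properties of vertices.
- **(R2)** Knowledge operators apply to sentences only.
- **(R3)** A group description has at most one free variable.

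Our main result is a *cutoff theorem*. For each sentence there is a computable $N$ such that its validity in the models with $n$ agents and at most $f$ dead depends only on $\min(f,N)$ and $\min(n-f,N)$. A finite table thus settles a principle for all systems at once, including under resilience conditions such as $n>3f$. We show that $N$ can be taken triply exponential, that three exponentials are needed, and that without any one of (R1)–(R3) there is no computable cutoff.

Non-rigid groups go back to [15, 9]. Bílková, Christoff and Roy [2] axiomatize their common and distributed knowledge, and Bílková and Sedlár [3] add algebraic structure to group names. These languages cannot count agents. Halpern and Shore [11] and Humml and Schröder [12] decide logics of common knowledge with unboundedly many agents, but their groups are rigid. Quantification over agents is axiomatized in [16], and the two-variable fragment of term-modal logic is shown decidable in [17]. Counting is a known source of undecidability in first-order modal logic [1]. Kouvaros and Lomuscio [13] obtain cutoffs for *model checking* particular families of systems. We know of no earlier cutoff theorem for *validity* with intensional distributed knowledge.

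Three ingredients of our proofs are borrowed. Tree-shaped models are standard for distributed knowledge and are used in [19]. The idea of replacing boundedness of counters by a fairness condition, and then appealing to finite-memory strategies, comes from the theory of cost automata [5, 4]. The restarting counter machine in our undecidability proof follows Mayr [14].

The paper is organized as follows. Section 2 gives the language and semantics. Section 3 characterizes negative introspection and shows how its failure forces growth. Section 4 turns satisfiability into a game, and Section 5 derives the cutoff theorem. Section 6 shows in what sense the theorem is optimal, and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Language and Semantics

**Definition 2.1 (Simplicial Model).** Let $\mathbf A$ be a finite non-empty set of agents. A *simplicial model* over $\mathbf A$ is a non-empty simplicial complex in which each vertex has a color in $\mathbf A$ and a set of predicates, and the vertices of each face have distinct colors. *Facets* are maximal faces. An agent is *alive* at a facet if it colors one of its vertices, and *dead* otherwise. For $0\le f<n$, an *$(n,f)$-model* is a model with $|\mathbf A|=n$ in which at most $f$ agents are dead at each facet.

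Thus the $(n,0)$-models are the *pure* ones, and the $(n,n-1)$-models are all models with $n$ agents. A model may have infinitely many facets.

**Definition 2.2 ($\mathcal L^\exists$).** Formulas are generated by

$$\phi::=p_x\mid x=y\mid x=a\mid \mathsf{dead}_j\mid\neg\phi\mid(\phi\wedge\phi)\mid\exists x\,\phi\mid\mathsf K_x\alpha\mid\mathsf K_\psi\alpha\mid\mathsf C_\Gamma\alpha .$$

Here $a$ is an agent, $j\in\mathbb N$, and $\alpha$ is a sentence. The formula $\psi$ is a *description*, that is, a formula with at most one free variable, which we write $x$. The set $\Gamma$ is a finite set of *steps*, each of the form $\psi$ or $\psi^\circ$ for a description $\psi$. The variable $x$ is free in $\mathsf K_x\alpha$, while $\mathsf K_\psi\alpha$ and $\mathsf C_\Gamma\alpha$ are sentences.

A formula is evaluated only in models whose set of agents includes the agents it names.

**Definition 2.3 (The Semantics).** At a facet $F$, variables range over the vertices of $F$. Equality, connectives and quantifiers are classical. Let $\psi(F)$ be the set of vertices of $F$ that satisfy $\psi$ at $F$. The step $\psi$ leads from $F$ to a facet $G$ if $\psi(F)\subseteq G$. The step $\psi^\circ$ does so if $\psi(F)\cap G\neq\emptyset$.

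| Formula | True at $F$ iff |
|---|---|
| $p_x$ | the vertex $x$ has the predicate $p$ |
| $x=a$ | the vertex $x$ has color $a$ |
| $\mathsf{dead}_j$ | at least $j$ agents are dead at $F$ |
| $\mathsf K_x\alpha$ | $\alpha$ holds at every facet containing $x$ |
| $\mathsf K_\psi\alpha$ | $\alpha$ holds at every facet containing $\psi(F)$ |
| $\mathsf C_\Gamma\alpha$ | $\alpha$ holds at every facet reachable from $F$ by zero or more steps in $\Gamma$ |

We write $\widehat{\mathsf K}$ for the dual of $\mathsf K$. In descriptions we abbreviate $p_x$ by $p$ and $x=a$ by $a$. A Boolean combination of these atoms is called *local*. Note that $\mathsf K_\bot$ is the universal modality, $\mathsf C_{\{\psi^\circ\}}$ is common knowledge in a non-rigid group, and $\mathsf C_{\{\psi_1,\dots,\psi_r\}}$ is common distributed knowledge.

Every sentence of Yang's language $\mathcal L^{[:=]}$ can be written in $\mathcal L^\exists$. We read $[x:=a]\phi$ as $\forall x(x=a\to\phi)$, and $\mathsf K_X$ as $\mathsf K_{a_1\vee\dots\vee a_r}$, where the $a_i$ are the agents assigned to $X$.

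Conversely, once $\mathbf A$ is fixed, a $\mathsf C$-free sentence has an equivalent *instance* in $\mathcal L^{[:=]}$. We replace $\exists x$ by $\bigvee_{a\in\mathbf A}\langle x:=a\rangle$, evaluate the equalities, spell out $\mathsf{dead}_j$, and define $\mathsf K_\psi$ as in [19, Section 5]. So such a sentence is a principle of Yang's language, stated uniformly in the set of agents.

## 3 Negative Introspection

Fix $\mathbf A$ and $f$. For a description $\theta$ and $B\subseteq\mathbf A$, let $\theta!(B)$ say, as in [19], that the colors of the vertices satisfying $\theta$ are exactly $B$. Put

$$\mathsf{ext}(\theta)=\bigwedge_{B\subseteq\mathbf A}\big(\theta!(B)\to\mathsf K_\theta\,\theta!(B)\big),\qquad \theta^\natural=\theta\vee\neg\mathsf{ext}(\theta).$$

So $\theta^\natural$ describes the group $\theta$ when that group knows its own extension, and all living agents otherwise.

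**Theorem 3.1.** *Let $\psi$ be a description and $r$ a predicate not occurring in it. Over the models on $\mathbf A$ with at most $f$ dead, the following are equivalent.*

1. *$\neg\mathsf K_\psi\alpha\to\mathsf K_\psi\neg\mathsf K_\psi\alpha$ is valid for every sentence $\alpha$.*
2. *It is valid for $\alpha=\exists x\,r_x$.*
3. *In every model, $\psi(F)\subseteq G$ implies $\psi(G)=\psi(F)$ for all facets $F,G$.*
4. *$\psi$ is equivalent to $\theta^\natural$ for some description $\theta$.*

*Proof.* The implications (3)⇒(1)⇒(2) are immediate. For (3)⇒(4), take $\theta=\psi$.

(4)⇒(3). The sentence $\mathsf{ext}(\theta)$ holds at $F$ iff $\theta(G)=\theta(F)$ for all facets $G\supseteq\theta(F)$. In that case it also holds at each such $G$, so $\theta^\natural(G)=\theta^\natural(F)$. Otherwise $\theta^\natural(F)=F$, and no other facet contains $F$.

(2)⇒(3). Suppose $\psi(F)\subseteq G$ and $\psi(G)\ne\psi(F)$. If $\psi(G)\subseteq\psi(F)$, exchange $F$ and $G$. We may therefore assume that $\psi(G)\not\subseteq X$, where $X=\psi(F)$.

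Glue two copies of the model along $X$. The new facets are the copies of the old ones. For every new face $Y$, the facets containing $Y$ project onto the old facets containing the image of $Y$. By induction, the projection preserves all formulas.

Now reinterpret $r$ to hold exactly at the vertices of the second copy outside $X$. This does not affect $\psi$. The sentence $\mathsf K_\psi\exists x\,r_x$ is false at the first copy of $F$. It is true at the second copy of $G$, which contains $X$. So (2) fails. ∎

If $\theta$ belongs to $\mathcal L^{[:=]}$, so does $\theta^\natural$, and $\exists x\,r_x$ is expressible there too. The theorem therefore answers the question in Yang's own language. For example, $p^\natural$ is negatively introspective, and it selects the $p$-agents whenever they jointly know that nobody else has $p$.

Next we turn the example of Section 1 into a tool. Let $b$ be an agent, $u$ a predicate, and $\rho$ a local description implied by $u$. Define

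$$\mathsf{Up}_{\rho,u}(\beta)=\exists x(x=b)\wedge\neg\mathsf K_{u\vee b}\beta\wedge\widehat{\mathsf K}_{\rho\vee b}\mathsf K_{u\vee b}\beta .$$

**Lemma 3.2 (Growth).**

1. *If $\mathsf{Up}_{\rho,u}(\beta)$ holds at $G$, then $\beta$ holds at some facet $H\supseteq\rho(G)$ with $u(G)\subsetneq u(H)$.*
2. *Suppose some vertex of color $b$ lies in exactly two facets $G$ and $H$. If $\rho(G)\subseteq H$, $u(H)\not\subseteq G$, and $\beta$ is false at $G$ and true at $H$, then $\mathsf{Up}_{\rho,u}(\beta)$ holds at $G$.*

*Proof.* (1) Let $H$ witness the last conjunct. Then $\beta$ holds at $H$, the two facets have the same $b$-vertex, and $u(G)\subseteq u(H)$ by locality. If $u(G)=u(H)$, then $\mathsf K_{u\vee b}\beta$ would have the same value at both.

(2) The only facet containing $(u\vee b)(H)$ is $H$. So $\mathsf K_{u\vee b}\beta$ is true at $H$, while it is false at $G$. ∎

**Example 3.3.** The sentence $\mathsf K_\bot\widehat{\mathsf K}_u\mathsf{Up}_{u,u}(\neg\exists x\,p_x)$ has no model with finitely many agents: apply Lemma 3.2(1) starting from a facet with the largest number of $u$-vertices.

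With infinitely many agents it has a model, even one with finite facets. Take the facets $\{v_1,\dots,v_i,b_i,w_i\}$ and $\{v_1,\dots,v_{i+1},b_i\}$ for $i\ge1$. Here exactly the $v_i$ have $u$, exactly the $w_i$ have $p$, the $b_i$ have color $b$, and every other vertex has a color of its own.

## 4 Satisfiability as a Game

Fix a sentence $\alpha_0$. Let $\Sigma$ be the set of its subformulas that are sentences, where descriptions count as subformulas. Put $c_0=2^{|\alpha_0|+1}$ and fix a *threshold* $c\ge c_0$.

A *type* $t$ consists of a set of predicates of $\alpha_0$, at most one agent named in $\alpha_0$, and a set $\mathrm{kn}(t)\subseteq\Sigma$ of known sentences. Let $\Theta$ be the set of types. An extra symbol $\dagger$ will count the dead. Put $k=|\Theta|+1$, so that $|\Sigma|\le k\le 2^{O(|\alpha_0|)}$.

For a set $X$ of typed vertices and $U\subseteq\Theta$, we write $X|U$ for the vertices of $X$ with type in $U$. For a vector $m$, we write $|m|$ for the sum of its entries.

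**Definition 4.1 (Profile).** A *profile* is a triple $q=(S,\mu,\kappa)$ where

- $S\subseteq\Sigma$;
- $\mu:\Theta\cup\{\dagger\}\to\{0,\dots,c\}$, and $\mathrm{supp}(q)=\{t\in\Theta:\mu(t)>0\}$ is non-empty;
- $\kappa$ assigns a subset of $\Sigma$ to each $U\subseteq\mathrm{supp}(q)$.

A vector $m:\Theta\cup\{\dagger\}\to\mathbb N$ *fits* $q$ if $\min(m(t),c)=\mu(t)$ for all $t$.

A *port* of $q$ is a set $T\subseteq\mathrm{supp}(q)$ or a type $t\in\mathrm{supp}(q)$. The sentences *known at* the port are those in $\kappa(T)$ or $\mathrm{kn}(t)$, respectively.

Intuitively, $S$ lists what is true at a facet $F$, and $\kappa(U)$ lists what the face $F|U$ knows. A port stands for such a face or for a single vertex.

Subformulas of $\alpha_0$ can be evaluated *formally* at $q$. Take any $m$ that fits $q$, and a set with $m(t)$ elements of each type $t\in\Theta$. Read $p_x$, $x=a$ and $\mathsf K_x\beta$ from the type of $x$. Read $\mathsf{dead}_j$ as $m(\dagger)\ge j$. Count $\mathsf K_\psi\beta$ and $\mathsf C_\Gamma\beta$ as true iff they belong to $S$.

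What remains is monadic first-order logic with equality. Our formulas are too short to distinguish cardinalities that are at least $c$. So the formal value of a sentence depends only on $q$. Likewise, a description $\psi$ selects exactly the elements whose type lies in a set $\psi(q)\subseteq\mathrm{supp}(q)$ depending only on $q$.

The *$\Gamma$-ports* of $q$ are the sets $\psi(q)$ with $\psi\in\Gamma$, and the types $t\in\psi(q)$ with $\psi^\circ\in\Gamma$.

**Definition 4.2 (Coherence).** A profile is *coherent* if:

- **(P1)** $S$ is the set of formally true members of $\Sigma$.
- **(P2)** For $\mathsf K_\psi\beta\in\Sigma$, we have $\mathsf K_\psi\beta\in S$ iff $\beta\in\kappa(\psi(q))$.
- **(P3)** Every sentence known at a port is in $S$. If $t\in\Theta$ and $\mu(t)=1$, then $\kappa(\{t\})=\mathrm{kn}(t)$.
- **(P4)** Each name in $\alpha_0$ is carried by at most one element, and at most $\mu(\dagger)$ names are carried by none.
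- **(P5)** If $\mathsf C_\Gamma\beta\in S$, then $\beta\in S$ and $\mathsf C_\Gamma\beta$ is known at every $\Gamma$-port.

A *move* goes from a coherent profile $q$, through one of its ports, to a coherent profile $q'=(S',\mu',\kappa')$ with $\kappa'(\emptyset)=\kappa(\emptyset)$. It has a set $T$ of *retained* types and a set $I\subseteq T$ of *growing* types, subject to the following.

- If the port is a set, then $T$ is that set. We require $T\ne\mathrm{supp}(q)$ and $T\subseteq\mathrm{supp}(q')$, and also that $T\neq\mathrm{supp}(q')$ or $I\ne\emptyset$. For all $U\subseteq T$ we require $\kappa(U)\subseteq\kappa'(U)$, with equality if $U\cap I=\emptyset$.
- If the port is a type $t$, then $T=I=\emptyset$. We require $t\in\mathrm{supp}(q')$, and that both profiles have at least two living elements.

The equality in the first clause is the point of Lemma 3.2: a retained group can know more only if it grows.

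**Definition 4.3 (The Game).** A *position* is a pair $(q,m)$ where $q$ is coherent and $m$ fits $q$. The game on a set $P$ of positions is played by Builder and Spoiler. Builder first chooses a position in $P$ with $\alpha_0\in S$. In each round, Spoiler makes one of two *challenges*.

1. He names a port and a sentence $\beta\in S$ not known at it. Builder must move through that port to a profile with $\beta\notin S'$.
2. He names $\mathsf C_\Gamma\beta\in\Sigma\setminus S$ with $\beta\in S$. Builder must move through a $\Gamma$-port to a profile with $\mathsf C_\Gamma\beta\notin S'$.

Builder also chooses the new vector $m'$, so that $(q',m')\in P$ and

$$m'(t)\ge m(t)+\mathbf 1_I(t)\quad\text{for all }t\in T.\tag{$*$}$$

A player who cannot play loses. Builder wins an infinite play unless, from some round on, every challenge is of the second kind and names the same sentence.

Let $P_{n,f}$ be the set of positions with $|m|=n$ and $m(\dagger)\le f$. The following is proved in Appendix A.1.

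**Proposition 4.4.** *For every threshold $c\ge c_0$, the sentence $\alpha_0$ is satisfiable in an $(n,f)$-model iff Builder wins on $P_{n,f}$.*

## 5 Cutoff and Decidability

**Theorem 5.1 (Cutoff).** *From an $\mathcal L^\exists$-sentence $\alpha_0$ one can compute a number $N\le 2^{2^{2^{O(|\alpha_0|)}}}$ such that, for $0\le f<n$, whether $\alpha_0$ is satisfiable in an $(n,f)$-model depends only on*

$$\min(f,N)\quad\text{and}\quad\min(n-f,N).$$

*The finite table of answers can be computed in triply exponential time. The same statements hold for validity.*

We first study games in which only $n$ varies. For a set $Q$ of coherent profiles, let $P_n[Q]$ be the set of positions with $q\in Q$ and $|m|=n$. Adding an agent is easy.

**Lemma 5.2.**

1. *If $n\ge ck$ and Builder wins on $P_n[Q]$, then she wins on $P_{n+1}[Q]$.*
2. *If $n-f\ge ck$ and Builder wins on $P_{n,f}$, then she wins on $P_{n+1,f}$.*

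*Proof.* Builder follows her strategy, adding one extra unit at a coordinate $t$ with $m(t)\ge c$. Such a coordinate always exists by the pigeonhole principle, and in (2) it can be found in $\Theta$. While $t$ is retained, its value stays at least $c$ and she leaves the unit there. Otherwise she places the unit again. The profiles are unchanged and $(*)$ is preserved. ∎

Removing agents is the main step. It is proved in Appendix A.2.

**Proposition 5.3.** *There is a number $N(c)$, computable from $\alpha_0$ and $c$, with*

$$ck\le N(c)\le c^{2k+1}\,2^{2^{O(k)}},$$

*such that for every $Q$, if Builder wins on $P_n[Q]$ for some $n\ge ck$, then she wins on $P_{N(c)}[Q]$.*

The idea is to forget the sizes of the large types. This gives a finite game, in which a type that grows infinitely often must also be released infinitely often. A finite-memory strategy for that game bounds the growth between releases. We then give the large types new sizes. These must have a constant total and must not shrink while retained, although the types keep splitting and merging. We achieve this by placing the large types at the leaves of a changing binary tree.

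*Proof of Theorem 5.1.* By Lemma 5.2(1) and Proposition 5.3, the winner on $P_n[Q]$ is the same for all $n\ge N(c)$.

Write $\mathrm{Sat}(g,f)$ if $\alpha_0$ is satisfiable in a $(g+f,f)$-model. Put

$$c_1=c_0k,\qquad N_1=N(c_1),\qquad N=N(N_1+1).$$

Then $c_1\le N_1\le N\le2^{2^{O(k)}}$. We apply Proposition 4.4 at three thresholds.

(a) Fix $g\le c_1$. At threshold $c_1$, having at least $g$ living agents is a property of profiles. So $P_{g+f,f}=P_{g+f}[Q]$ for a set $Q$ independent of $f$. Hence $\mathrm{Sat}(g,f)$ is constant for $f\ge N_1$.

(b) Fix $f\le N_1$. At threshold $N_1+1$, having at most $f$ dead is a property of profiles. Hence $\mathrm{Sat}(g,f)$ is constant for $g\ge N$.

(c) Let $g\ge c_1$ and $f\ge N_1$. A model witnessing $\mathrm{Sat}(g,f)$ also witnesses $\mathrm{Sat}(c_1,f+g-c_1)$, so $\mathrm{Sat}(c_1,N_1)$ holds by (a). Conversely, $\mathrm{Sat}(c_1,N_1)$ gives $\mathrm{Sat}(c_1,f)$ by (a), and then $\mathrm{Sat}(g,f)$ by Lemma 5.2(2) at threshold $c_0$. So $\mathrm{Sat}$ is constant on this quadrant.

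Together these show that $\mathrm{Sat}(g,f)$ holds iff $\mathrm{Sat}(\min(g,N),\min(f,N))$ does. Each of the remaining $O(N^2)$ cases is a generalized Büchi game of triply exponential size, and such games are solvable in polynomial time. For validity, apply the result to $\neg\alpha_0$. ∎

**Corollary 5.4.**

1. *Given an $\mathcal L^\exists$-sentence and a Presburger formula $R(n,f)$, it is decidable whether the sentence is valid in all $(n,f)$-models such that $R(n,f)$ holds. In particular, validity in all models, and validity in all pure models, are decidable.*
2. *It is decidable whether a description satisfies negative introspection for every finite number of agents.*
3. *Let $\alpha$ be $\mathsf C$-free, with cutoff $N$ for validity. All instances of $\alpha$ are theorems of Yang's systems $\mathbf{LEL}^{[:=]}$ iff those with at most $N+1$ agents are.*

*Proof.* For (1), the table yields a Presburger definition of the pairs $(n,f)$ at which the sentence is valid. Part (2) follows from (1) and Theorem 3.1(2). For (3), take $f=n-1$ and use the fact that, for each $\mathbf A$, the system $\mathbf{LEL}^{[:=]}$ is sound and complete for the simplicial models over $\mathbf A$ [19, Section 4]. ∎

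The theorem also limits what can be expressed. For instance, no $\mathcal L^\exists$-sentence is valid in the $(n,f)$-models exactly when $n>2f$.

## 6 Limits of the Cutoff Theorem

First, the height of the bound cannot be lowered. The proof is in Appendix A.3.

**Theorem 6.1.** *For each $d\ge1$ there is a $\mathsf C$-free sentence of size polynomial in $d$ that is satisfiable in a finite pure model, but in no model with fewer than $2^{2^{2^d}}$ agents.*

A satisfiable sentence with cutoff $N$ has a model with at most $2N$ agents, so these sentences have no cutoff below $\frac12\,2^{2^{2^d}}$.

Second, each of (R1)–(R3) is needed. Consider the following three extensions separately.

- **(E1)** One predicate is non-local: its extension is an arbitrary subset of each facet.
- **(E2)** Models are pure, and we allow $\mathsf K^e\theta(x)$ for one agent $e$ and local $\theta$. It says that in every facet containing the present vertex of $e$, the vertex with the same color as $x$ satisfies $\theta$.
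- **(E3)** The description in $\mathsf K_\psi\alpha$ may have one further free variable $y$, which remains free in $\mathsf K_\psi\alpha$.

**Theorem 6.2.** *In each of these extensions, the set of $\mathsf C$-free sentences valid in all pure models with finitely many agents is not recursively enumerable, and there is no computable cutoff. For (E1) and (E3), the same holds for all models with finitely many agents.*

The proof is in Appendix A.4. Lemma 3.2 already lets us increment a counter. Each extension lets us also decrement one, by describing all members of a group except one.

## 7 Conclusion

We showed that, under the three restrictions of Yang's language, a first-order principle about intensional distributed knowledge and common knowledge can be decided for all numbers of agents and crashes at once. The cutoff needs three exponentials in general, and no computable cutoff survives the removal of any one restriction. Both facts rest on the failure of negative introspection, which we also characterized.

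Several questions remain. We have not given a Hilbert system for the sentences valid for every finite number of agents. Example 3.3 suggests that it will need an induction principle for growing groups. Our language also cannot say, in general, that any two members of a group jointly know $\alpha$, and we do not know whether cutoffs survive this addition. Finally, our results concern all models with given $n$ and $f$. It would be interesting to find cutoffs for the complexes generated by a fixed protocol.

## A Appendix

### A.1 Proof of Proposition 4.4

**From a model to a strategy.** Give each vertex $v$ the type recording its predicates from $\alpha_0$, its color if this is named in $\alpha_0$, and the members of $\Sigma$ true at all facets containing $v$.

Each facet $F$ then determines a position. The vector $m$ counts its types and its dead, $S$ is the set of members of $\Sigma$ true at $F$, and $\kappa(U)$ is the set of those true at all facets containing $F|U$. Formal evaluation agrees with truth, and (P1)–(P5) follow directly from the semantics.

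Let $F\neq G$ be facets. Then $F\cap G$ is a proper subset of both. If they share a vertex of type $t$, this gives a move through $t$.

If $F|T\subseteq G$, where $T$ is a set of types occurring in $F$, we get a move through $T$. Take $I$ to be the types in $T$ with more vertices in $G$ than in $F$. For $U\subseteq T$ we have $F|U\subseteq G|U$, with equality when $U\cap I=\emptyset$. This gives the conditions on $\kappa$ and $(*)$. The conditions on supports hold because $F|T$ is a proper subset of both facets.

Builder starts at a facet satisfying $\alpha_0$ and always keeps a current facet. She answers a challenge of the first kind with a facet witnessing that $\beta$ is not known at the port. This facet differs from the current one, since $\beta\in S$. She answers a challenge $\mathsf C_\Gamma\beta$ with the next facet on a shortest $\Gamma$-path to a facet falsifying $\beta$. The distance decreases, so this challenge cannot be repeated forever. Thus she wins.

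**From a strategy to a model.** Fix a winning strategy. By (P4), $\alpha_0$ names at most $n$ agents, so we can choose a set $\mathbf A$ of $n$ agents containing them.

We build a tree. Each node $w$ carries a finite play that follows the strategy and ends in a position $(q_w,m_w)$. It also carries a set $F_w$ with $m_w(t)$ vertices of each type $t$. The root carries the initial position.

For each challenge available at $w$, consider the strategy's answer.

- If its port is a set $T$, create one child, with *shared set* $F_w|T$.
- If its port is a type $t$, create one child for each $v\in F_w$ of type $t$, with shared set $\{v\}$.

The set of a child consists of the shared set together with as many fresh vertices as its vector requires. This is possible by $(*)$ and the definition of a move.

Each vertex gets the predicates of its type. A fresh vertex whose type carries a name gets that color, and by (P4) no other vertex of the same set carries that name. The other fresh vertices get distinct unnamed agents not used in the shared set. There are enough of these, because by (P4) the number of names carried by no vertex is at most the number of dead. The root is colored in the same way.

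The nodes containing a given vertex form a connected subtree. Moreover, each shared set is a proper subset of the sets at both ends of its edge. If $F_w\subseteq F_{w'}$ with $w\ne w'$, then $F_w$ would lie in the shared set of the first edge from $w$ towards $w'$, which is impossible. So the sets $F_w$ are distinct, and they are the facets of an $(n,f)$-model.

**Lemma A.1.** *If $\beta\in\kappa_w(U)$ and $F_w|U\subseteq F_{w'}$, then $\beta\in S_{w'}$.*

*Proof.* Let $X=F_w|U$. If $X$ is empty, so is $U$. Since $\kappa(\emptyset)$ is the same at all nodes, (P3) gives the claim. If $X$ is a single vertex of type $t$, then $\kappa_w(U)=\mathrm{kn}(t)\subseteq S_{w'}$ by (P3).

Suppose $|X|\ge2$. Then $X$ lies in the shared set of every edge on the path from $w$ to $w'$. So each of these edges has a set $T\supseteq U$ as its port. The path first goes up and then goes down.

On an upward edge from a node $y$ with $F_y|U=X$ to its parent $z$, we have

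$$X\subseteq F_z|U\subseteq F_y|U=X.$$

So $F_z|U=X$. By $(*)$ we get $U\cap I=\emptyset$, and hence $\kappa_z(U)=\kappa_y(U)$. On downward edges $\kappa(U)$ can only increase. Therefore $\beta\in\kappa_{w'}(U)\subseteq S_{w'}$. ∎

We now show, by induction on subformulas of $\alpha_0$, that truth at $F_w$ agrees with formal evaluation at $q_w$ on the set $F_w$. For sentences this means, by (P1), that truth at $F_w$ is membership in $S_w$. Only the modal cases need an argument.

For $\mathsf K_x\beta$, let $x$ denote a vertex $v$ of type $t$. If $\beta\in\mathrm{kn}(t)$, then by (P3) we have $\beta\in S_{w'}$ whenever $v\in F_{w'}$. Otherwise either $\beta\notin S_w$, or a challenge produces a child containing $v$ at which $\beta\notin S$.

For $\mathsf K_\psi\beta$, the induction hypothesis gives $\psi(F_w)=F_w|\psi(q_w)$. We argue in the same way, using (P2) and Lemma A.1.

Suppose $\mathsf C_\Gamma\beta\in S_w$. By (P5), (P3) and Lemma A.1, this membership passes along every $\Gamma$-step. So $\beta$ holds at all reachable facets.

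Suppose $\mathsf C_\Gamma\beta\notin S_w$. As long as $\beta\in S$, let Spoiler challenge $\mathsf C_\Gamma\beta$. Each answer leads by a $\Gamma$-step to a child. Since the strategy is winning, we reach a node with $\beta\notin S$.

This completes the induction, and so $\alpha_0$ holds at the root. ∎

### A.2 Proof of Proposition 5.3

**Definition A.2 (The Limit Game).** A *limit position* is a triple $(q,L,s)$ such that:

- $q\in Q$;
- $L\subseteq\Theta\cup\{\dagger\}$ is a non-empty set of *large* coordinates, and $\mu=c$ on $L$;
- $s$ is a vector of natural numbers on the other coordinates, with $\min(s(t),c)=\mu(t)$ and $|s|\le ck$.

It is *fresh* if $L=\{t:\mu(t)=c\}$. Builder starts at a fresh limit position with $\alpha_0\in S$. Challenges and moves are as before. In place of $(*)$, the next limit position $(q',L',s')$ must satisfy the following.

- If $L\subseteq T$, the round is *tight*. Then $L'=L$ and $|s|-|s'|\ge|I\cap L|$. If $I\cap L=\emptyset$, then $|s'|=|s|$.
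- If $L\not\subseteq T$, the round is *loose*. Then $(q',L',s')$ is fresh and $T\cap L\subseteq L'$.
- In both cases, $s'(t)\ge s(t)+\mathbf 1_I(t)$ for all $t\in T\setminus L'$.

To win an infinite play, Builder must meet the old condition and also *fairness*: every type that is in $I$ infinitely often is outside $T$ infinitely often.

**Lemma A.3.** *If Builder wins on $P_n[Q]$ for some $n\ge ck$, then she wins the limit game.*

*Proof.* We may assume that her strategy always takes $I=\{t\in T:m'(t)>m(t)\}$, since enlarging $I$ to this set keeps the move legal.

She follows that strategy, updates $L$ as the rules prescribe, and lets $s$ be the restriction of $m$ to the complement of $L$.

At the start and after a loose round, $L$ is non-empty because $n\ge ck$, and all entries of $s$ are below $c$. By $(*)$, a retained large coordinate keeps a value of at least $c$. In a tight round,

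$$|s|-|s'|=\sum_{t\in L}\big(m'(t)-m(t)\big).$$

This gives the tight rule and preserves $|s|\le ck$. The last rule follows from $(*)$. Fairness holds because no entry of $m$ exceeds $n$. ∎

We use the following form of the Gurevich–Harrington theorem [10] (see also [18]). *Suppose the rounds of a game on a finite graph carry $h$ colors, and the winner of an infinite play depends only on which colors occur infinitely often. Then a player who wins has a winning strategy with at most $(h+1)!$ memory states.*

Color each round by $T$, by $I$, and, for challenges of the second kind, by the sentence named. This uses at most $h=(k+1)3^k$ colors. There are at most $2^{k+k2^k}(c+1)^k(ck+2)^k$ limit positions. Put

$$B=2^{k+k2^k}(c+1)^k(ck+2)^k\,(h+1)!,$$

$$E=ckB,\qquad M=2kE+1,\qquad N(c)=2^kM.$$

The number $N(c)$ satisfies the stated bounds.

Suppose Builder wins the limit game, and fix a winning strategy with at most $(h+1)!$ memory states. During a play, let $\mathrm{inc}(t)$ be the number of rounds with $t\in I$ since the last round with $t\notin T$, or since the start if there was none.

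Then always $\mathrm{inc}(t)\le B$. Otherwise two of the counted rounds begin with the same limit position and the same memory state. Spoiler could then repeat the challenges between them forever, violating fairness.

To recover sizes for the large coordinates, we need one more notion. A *weighting* of a non-empty set $L$ is a function $\omega(t)=2^{-\mathrm{depth}(t)}$ given by a full binary tree whose leaves are the elements of $L$. The weights sum to $1$. Since $|L|\le k$, each $N(c)\,\omega(t)$ is a positive multiple of $M$.

**Lemma A.4.** *Let $\omega$ be a weighting of $L$, let $R\subsetneq L$, and let $L'\supseteq R$ be non-empty. Then $L'$ has a weighting $\omega'$ with $\omega'\ge\omega$ on $R$. Moreover, there is $t^*\in L'$ such that $t^*\notin R$ or $\omega'(t^*)>\omega(t^*)$.*

*Proof.* We can delete a leaf by moving its sibling's subtree up one level, and this lowers no remaining weight. Delete all but one of the leaves in $L\setminus R$. If $L'\ne R$, replace the last one by a full binary tree with leaves $L'\setminus R$. If $L'=R$, delete it too. In that case the total weight of $R$ has risen to $1$, so some weight has strictly increased. ∎

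*Proof of Proposition 5.3.* By Lemma A.3, Builder wins the limit game. On $P_{N(c)}[Q]$ she follows the finite-memory strategy fixed above. She also maintains a weighting $\omega$ of $L$ and an integer vector $\varepsilon$ on $L$ such that

$$\sum_{t\in L}\varepsilon(t)=-|s|\qquad\text{and}\qquad\varepsilon(t)\le ck\cdot\mathrm{inc}(t)\ \text{ for all }t\in L.\tag{Inv}$$

She plays the vector

$$m(t)=N(c)\,\omega(t)+\varepsilon(t)\ \text{ for }t\in L,\qquad m(t)=s(t)\ \text{ for }t\notin L.$$

By (Inv), each $\varepsilon(t)$ is at most $E$. Hence each is also at least $-ck-(k-1)E\ge-kE$. So on $L$ we have

$$|\varepsilon(t)|\le kE\qquad\text{and}\qquad m(t)\ge M-kE>ck.$$

It follows that $m$ fits $q$, and clearly $|m|=N(c)$. It remains to maintain (Inv) while satisfying $(*)$. For $t\in T\setminus L'$, condition $(*)$ is a rule of the limit game, so we only need to check it on $T\cap L'$.

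*At the start*, take any weighting. Let $\varepsilon$ be $-|s|$ at one coordinate and $0$ elsewhere.

*In a tight round*, keep $\omega$. Distribute the $|s|-|s'|\le ck$ freed units among the entries $\varepsilon(t)$ with $t\in I\cap L$, giving at least one to each. The tight rule makes this possible. Both (Inv) and $(*)$ then hold.

*In a loose round*, let $R=L\cap T$, and take $\omega'$ and $t^*$ from Lemma A.4. Provisionally put $\varepsilon'=\varepsilon+\mathbf 1_I$ on $R$ and $\varepsilon'=0$ on $L'\setminus R$. These values satisfy the inequalities in (Inv). Now correct their sum.

- If it is below $-|s'|$, raise negative entries one unit at a time until it equals $-|s'|$. A negative entry exists as long as the sum is below $-|s'|\le0$.
- If it is above $-|s'|$, lower $\varepsilon'(t^*)$ by the difference.

After this correction (Inv) holds, and so do the bounds derived from it. Let $t\in T\cap L'$. There are three cases.

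- If $t\in R$ and $t\neq t^*$, then $\omega'(t)\ge\omega(t)$ and $\varepsilon'(t)\ge\varepsilon(t)+\mathbf 1_I(t)$.
- If $t=t^*\in R$, then its weight has strictly increased, so $m'(t)-m(t)\ge M-2kE=1$.
- If $t\notin R$, then $t\notin L$, so $m(t)=s(t)\le ck<m'(t)$.

Thus $(*)$ holds in every round. The challenges and moves are those of a play that Builder wins in the limit game, so she wins on $P_{N(c)}[Q]$. ∎

### A.3 Proof of Theorem 6.1

Let $D=2^{2^d}$. We store a $D$-bit number in the knowledge of the subfaces of one face, and count with it while a group grows.

We use $d$ *address* predicates, a *value* predicate, predicates $p$ and $u$, and predicates $\mathit{board}_0,\mathit{board}_1,\mathit{ptr}_0,\mathit{ptr}_1$. Call a facet *well formed* if, for $i,j\in\{0,1\}$:

- it has exactly one $\mathit{board}_i$-vertex for each address in $\{0,1\}^d$ and each value;
- it has exactly one $\mathit{ptr}_j$-vertex for each address.

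This is expressible in polynomial size. For each of the four kinds we say that a vertex of that kind exists, that the bit strings present are closed under flipping one bit, and that no string occurs twice.

The values of the $\mathit{ptr}_j$-vertices spell a word of length $2^d$, which we read as a number $z_j<D$. The statements $z_j=0$, $z_j=D-1$ and $z_j\equiv z_{1-j}+1\pmod D$ are first-order of polynomial size, since addresses can be compared bitwise.

Let $Y$ be a *board*, that is, the set of $\mathit{board}_i$-vertices of a well-formed facet. For $z<D$, let $Y[z]\subseteq Y$ consist of the vertices whose value is the bit of $z$ at their address. Define $\mathrm{val}(Y)<2^D$ by letting its $z$-th bit be $1$ iff no facet containing $Y[z]$ has a $p$-vertex. In a given model this number depends only on the set $Y$.

The $z_j$-th bit of the value of board $i$ is expressed by $\mathsf{bit}_{i,j}=\mathsf K_\psi\neg\exists x\,p_x$. Here $\psi$ says that $x$ is a $\mathit{board}_i$-vertex with the same address and value as some $\mathit{ptr}_j$-vertex.

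For each $\tau=(i,j,r,o)\in\{0,1\}^4$, take a further predicate, and let $\mathsf{at}(\tau)$ say that the agent $a$ is alive and has it. The four entries are the current board, the current pointer, the carry, and the number of overflows so far. For local $\rho$ and a tuple $\tau'$ with pointer entry $j'$, put

$$\mathsf{Next}(\rho;\tau')=\widehat{\mathsf K}_{\rho\vee u}\,\mathsf{Up}_{\rho\vee u,\,u}\big(\mathsf{at}(\tau')\wedge z_{j'}\equiv z_{1-j'}+1\big).$$

Our sentence asserts $\mathsf{at}(0,0,1,0)\wedge z_0=0$. Under $\mathsf K_\bot$, it also asserts that each $\mathsf{at}(i,j,r,o)$ implies the following, where $r'=\mathsf{bit}_{i,j}\wedge r$ is handled by a case distinction.

1. The facet is well formed, and $\mathsf{bit}_{1-i,j}=\mathsf{bit}_{i,j}\oplus r$.
2. If $z_j<D-1$, then $\mathsf{Next}(\mathit{board}_0\vee\mathit{board}_1\vee\mathit{ptr}_j;\ i,\,1-j,\,r',\,o)$.
3. If $z_j=D-1$ and $o+r'<2$, then $\mathsf{Next}(\mathit{board}_{1-i}\vee\mathit{ptr}_j;\ 1-i,\,1-j,\,1,\,o+r')$.

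**Many agents are needed.** In any model, Lemma 3.2(1) gives a chain of well-formed facets along which the number of $u$-vertices strictly increases. A retained board or pointer is the same set in the next facet, because its size is fixed.

The chain therefore splits into sweeps of $D$ facets. During a sweep both boards are fixed, and the current pointer runs from $0$ to $D-1$. By (1), the value of board $1-i$ is that of board $i$ plus one, modulo $2^D$. The final carry is $1$ exactly when this addition overflows. Board $1-i$ then becomes the current board.

The chain ends only at the second overflow, so it has more than $2^D$ sweeps. Hence there are at least $2^D$ agents.

**A finite pure model exists.** Build such a chain $F_0,F_1,\dots$, intending the first board to have value $0$. Let $X_s$ be the part of $F_s$ retained by the relevant $\mathsf{Next}$.

Let $G_s$ consist of $X_s$ and fresh unlabeled vertices for $a$ and $b$. Let $F_{s+1}$ consist of $X_s$, that same $b$-vertex, a fresh suitably labeled $a$-vertex, a fresh $u$-vertex, a fresh pointer, and a fresh board if one is needed. For each board $Y$ and each $z$ whose intended bit is $0$, add the set consisting of $Y[z]$ and a fresh $p$-vertex.

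Give every vertex other than those of $a$ and $b$ a color of its own. Complete each set with fresh unlabeled vertices of all missing colors. The resulting sets are the facets of a finite pure model. The sets $Y[z]$ are pairwise incomparable, so all bits have their intended values. The required $\mathsf{Next}$-sentences hold by Lemma 3.2(2). ∎

### A.4 Proof of Theorem 6.2

A *transfer machine* has finitely many states and counters, and two kinds of instruction from a state $\ell$ to a state $\ell'$. The instruction $i\to j$, with $i\neq j$, moves one token from the non-empty counter $i$ to counter $j$. The instruction $i=0$ requires counter $i$ to be empty.

Given a deterministic two-counter machine $\mathcal M$, build a transfer machine with two more counters, *pool* and *spent*. It simulates $\mathcal M$, taking tokens from the pool for increments and returning them for decrements. Before each simulated step it moves a token from *pool* to *spent*. When $\mathcal M$ halts, it empties the other three counters into the pool and restarts $\mathcal M$.

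If $\mathcal M$ halts from empty counters, a large enough pool gives an infinite run. Conversely, consider an infinite run from any configuration. The number of tokens is constant, so every simulation phase and every emptying phase is finite. The run therefore contains a complete emptying phase followed by a complete simulation. So $\mathcal M$ halts from empty counters, and its running time is at most the number of tokens.

Take a predicate $u^i$ for each counter, and let $\rho=\bigvee_iu^i$. Take a predicate for each state $\ell$, and let $\mathsf{at}(\ell)$ say that $a$ is alive and has it. Let $\sigma$ assert $\bigvee_\ell\mathsf{at}(\ell)$ and, under $\mathsf K_\bot$, the following:

- no vertex has two of the predicates $u^i$;
- each $\mathsf{at}(\ell)$ implies the disjunction of the sentences for the instructions leaving $\ell$.

The sentence for a test $i=0$ leading to $\ell'$ is

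$$\neg\exists x\,u^i_x\wedge\widehat{\mathsf K}_\rho\,\mathsf{at}(\ell').$$

In (E3), the sentence for a transfer $i\to j$ leading to $\ell'$ is

$$\exists y\,\big(u^i_y\wedge\widehat{\mathsf K}_{\rho\wedge x\ne y}\,\mathsf{Up}_{\rho,u^j}(\mathsf{at}(\ell'))\big).$$

In (E1) and (E2) it is

$$\exists y\,\big(u^i_y\wedge\forall x(\delta(x)\leftrightarrow x=y)\big)\wedge\widehat{\mathsf K}_{\rho\wedge\neg\delta}\,\mathsf{Up}_{\rho,u^j}(\mathsf{at}(\ell')),$$

where $\delta$ is the non-local predicate in (E1), and $\delta(x)=\mathsf K^e\rho(x)$ in (E2).

**If $\sigma$ has a model with $n$ agents, then $\mathcal M$ halts within $n$ steps.** Read the value of counter $i$ at a facet $F$ as $|u^i(F)|$. Using Lemma 3.2(1), we get an infinite sequence of facets and instructions. Each instruction is enabled at its facet, and every counter at the next facet is at least what the instruction prescribes.

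The total number of tokens is thus non-decreasing and at most $n$. Once it has become constant, all steps are exact. This is an infinite run with at most $n$ tokens.

**If $\mathcal M$ halts, then $\sigma$ has a pure model.** Take an infinite run. The agents are $a,b,e$ and one agent for each token. The facet $F_s$ represents the $s$-th configuration: the $a$-vertex carries the state, and each token's vertex carries the predicate of its counter.

After a test, $F_{s+1}$ shares exactly the token vertices with $F_s$.

After a transfer, let $X$ be the set of vertices of the unmoved tokens. Add a facet $G_s$ consisting of $X$ and fresh unlabeled vertices for all other agents. Let $F_{s+1}$ consist of $X$, the $b$-vertex of $G_s$, and fresh vertices for the remaining agents. By Lemma 3.2(2), the required $\mathsf{Up}$-sentence holds at $G_s$. This settles (E3).

For (E1), let $\delta$ hold at $F_s$ of the moved token only. For (E2), add for each transfer a facet that shares only its $e$-vertex with $F_s$. In this facet the moved token's vertex has $u^i$, and all other vertices are unlabeled. Then $\mathsf K^e\rho(x)$ holds at $F_s$ of the moved token only.

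In each case, $\neg\sigma$ is valid for every finite number of agents iff $\mathcal M$ does not halt. Hence the valid sentences are not recursively enumerable. A computable cutoff would give a computable bound on the running time of halting machines, so there is none. ∎
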